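\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp Third-Moment Bounds for the Mean Overshoot\\
of Random Walks and L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorden's bound for the mean overshoot of a random walk diverges as the drift
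tends to zero. We prove that for every step law with $0<\E|\xi|^3<\infty$,
whatever its drift, the mean overshoot over any level $\ell\geq0$ is at most
$\E|\xi|^3/\E\xi^2$, where the overshoot counts as zero if the level is never
passed. Simple random walks with nonnegative drift attain the bound. For
centered walks we also find the exact range of the mean stationary overshoot,
Siegmund's constant, given the one-sided ratios
$\beta_\pm=\E\xi_\pm^3/\E\xi^2$. Its upper boundary is a polygon with infinitely
many edges, attained by skip-free walks with at most three step values. It
follows that the mean overshoot of a centered walk is at most
$\beta_++\sqrt{\beta_+\beta_-}$, and we obtain its exact worst case when
$\beta_+\leq\beta_-$. The bounds at a fixed level extend to L\'evy processes
with finite third moment and nonzero variance. The proofs read the signed
canonical remainder of Chen and Wang as a difference of two independent
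overshoots, and then rearrange the steps of a renewal path.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $S_n=\xi_1+\dots+\xi_n$ be a random walk with independent steps distributed
as $\xi$, and let $\mu=\E\xi$. For a level $\ell\geq0$, the first passage time
and the overshoot are
\[
 \tau_\ell=\inf\{n\geq1:S_n>\ell\},
 \qquad
 \chi_\ell=(S_{\tau_\ell}-\ell)\one_{\{\tau_\ell<\infty\}}.
\]
The overshoot is the term neglected in Wald's approximations and in diffusion
approximations for ruin probabilities and queues. When $\mu>0$, the inequality
of \citet{lorden1970} states that
\begin{equation}
 \sup_{\ell\geq0}\E\chi_\ell\leq\frac{\E\xi_+^2}{\mu},
 \label{eq:lorden}
\end{equation}
where $x_\pm=\max\{\pm x,0\}$. This bound is unavailable at zero drift and
diverges at small drift, which is where diffusion approximations are used.

A bound that survives at zero drift involves one more moment. We assume
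throughout that $0<\E|\xi|^3<\infty$ and write
\begin{equation}
 V=\E\xi^2,\qquad
 \beta_\pm=\frac{\E\xi_\pm^3}{V},\qquad
 \beta=\beta_++\beta_-=\frac{\E|\xi|^3}{V}.
 \label{eq:betas}
\end{equation}
Two questions arise. How large can the mean overshoot be for a given $\beta$?
How do the upward and downward jumps separately contribute to it?

The closest earlier result is that of \citet{mogulskii1973}, whose moment bounds
give $\E\chi_\ell\leq3\beta$ for $\mu\geq0$. Further inequalities of Lorden's
type are due to \citet{chang1994}. Recently, \citet{kalimulina2026} sharpened
Lorden's moment bounds within exponential families, for high levels or small
positive drift. For a centered nonlattice walk, $\E\chi_\ell$ converges to the
mean stationary overshoot $\rho_+$, which is the boundary shift in the corrected
diffusion approximation of \citet{siegmund1979}. Finiteness criteria and series
or integral formulas for such ladder-height moments are known
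\citep{lai1976,doney1980,changperes1997}. We know of no earlier determination of
the optimal constant in Mogul'skii's bound, or of the values that $\rho_+$ can
take under third-moment constraints.

Our starting point is a construction of \citet{chenwang2026}. For an infinitely
divisible law with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$, they
let $Y$ follow the normalized Kolmogorov canonical measure, proportional to
$\sigma^2\delta_0+x^2\nu(\dd x)$. They express both optimal sub-gamma scales
through the signed canonical remainder $R=BY$, where
$B\sim\operatorname{Beta}(1,2)$ is independent of $Y$. When $\sigma=0$ and $\nu$
is the law of $\xi$, we have $\beta_\pm=\E Y_\pm$. If the walk is centered, then
\begin{equation}
 R\overset{d}{=}O_+-O_-,
 \label{eq:intro-factor}
\end{equation}
where $O_+$ and $O_-$ are independent stationary overshoots in the two
directions. This is a rewriting of the Wiener--Hopf factorization, and we claim
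no novelty for it; compare \citet{siegmund1979} and, for L\'evy processes,
\citet{vigon2002}. It shows that the problem is to control two independent
variables from the law of their difference.

Our first result needs no assumption on the drift:
\begin{equation}
 \sup_{\ell\geq0}\E\chi_\ell\leq\frac{\E|\xi|^3}{\E\xi^2}=\E|Y|.
 \label{eq:intro-main}
\end{equation}
Equality holds for every simple random walk with $\mu\geq0$, so the optimal
constant in Mogul'skii's bound for the mean is one. The bound $\E|Y|$ also holds
for every L\'evy process with finite third moment and nonzero variance.

The second result solves the directional problem for the stationary overshoot.
For $s\geq t>0$ put
\begin{equation}
 \Omega(s,t)=\Omega(t,s)
 =\frac t6+\min_{k=1,2,\dots}\frac{s+k(k+1)t}{2(2k+1)}.
 \label{eq:Omega}
\end{equation}
Among centered walks with prescribed $\beta_+,\beta_->0$, the possible values of
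$\rho_+$ are exactly those satisfying
\begin{equation}
 \frac{\beta_+}{3}<\rho_+\leq\frac{\beta_+}{3}+\Omega(\beta_+,\beta_-).
 \label{eq:intro-range}
\end{equation}
The upper boundary has a corner whenever $\beta_+/\beta_-$ or its reciprocal is
a perfect square. Up to scaling and reflection, its edges are attained by walks
with steps in $\{-1,k,k+1\}$. In particular, every centered walk satisfies
\begin{equation}
 \sup_{\ell\geq0}\E\chi_\ell\leq\beta_++\sqrt{\beta_+\beta_-}.
 \label{eq:intro-sqrt}
\end{equation}
When $\beta_+$ is much smaller than $\beta_-$, this is of smaller order than
$\beta$. The geometric mean is the true worst-case order, since
\eqref{eq:intro-sqrt} is attained whenever $\beta_-/\beta_+$ is a perfect
square.

The factorization reduces both results to the positivity of certain integrals
against the two ladder-height laws. The integrands change sign. We resolve each
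upward jump along a path of the descending renewal process, and average over
the reorderings of that path which leave its passage time unchanged. The leading
part of the average is the symmetric cubic form in the edge--triangle inequality
of \citet{bollobas1976}. This is the origin of the polygon.

Section~\ref{sec:ladder} sets up the ladder identities, and
Section~\ref{sec:rearrangement} proves the rearrangement inequalities.
Sections~\ref{sec:main} and~\ref{sec:directional} establish
\eqref{eq:intro-main} and \eqref{eq:intro-range}. Section~\ref{sec:levy} passes
to L\'evy processes. Section~\ref{sec:consequences} derives bounds for
occupation times, overshoot tails, queues, and ruin probabilities.

\section{Ladder heights and the canonical remainder}
\label{sec:ladder}

Let $F$ be the law of $\xi$ and put $\tau^-=\inf\{n\geq1:S_n\leq0\}$. The
ladder-height laws are the sub-probability measures
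\[
 F_+=\Pp(S_{\tau_0}\in\cdot\,,\ \tau_0<\infty),
 \qquad
 F_-=\Pp(-S_{\tau^-}\in\cdot\,,\ \tau^-<\infty)
\]
on $(0,\infty)$ and $[0,\infty)$. With $|G|$ denoting the mass of a measure $G$,
set
\[
 q_\pm=1-|F_\pm|,\qquad U_\pm=\sum_{n\geq0}F_\pm^{*n},\qquad
 h_j=\int a^jF_+(\dd a),\qquad d_j=\int b^jF_-(\dd b).
\]
Since $\xi$ is not identically zero, $F_-\{0\}<1$.

We use three classical facts; see \citet[Chapter~XII]{feller1971} or
\citet[Chapter~VIII]{asmussen2003}. First, $q_+=0$ if and only if $\mu\geq0$,
and $q_-=0$ if and only if $\mu\leq0$. Second, if $\check F_-$ is the reflection
of $F_-$, the Wiener--Hopf factorization reads
\begin{equation}
 F=F_++\check F_--F_+*\check F_-.
 \label{eq:WH}
\end{equation}
Third, the duality lemma gives
\begin{equation}
 \E\sum_{0\leq n<\tau_0}\delta_{-S_n}=U_-,
 \qquad
 \E\sum_{0\leq n<\tau^-}\delta_{S_n}=U_+.
 \label{eq:duality}
\end{equation}
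Decomposing at the last step before $\tau_0$, we get, for $\psi\geq0$,
\begin{equation}
 \int\psi\dd F_+=\int_{(0,\infty)}F(\dd x)\int_{[0,x)}\psi(x-y)\,U_-(\dd y),
 \label{eq:last-step}
\end{equation}
and there is a corresponding formula for $F_-$ in terms of $U_+$. We also use
the elementary renewal bounds $U_\pm[y,y+z]\leq U_\pm[0,z]\leq C(1+z)$, where
$C$ depends on $F$.

\begin{proposition}[Ladder identity]
\label{prop:identity}
The moments $h_2$ and $d_2$ are finite. Moreover, $h_3<\infty$ if $\mu>0$, and
$d_3<\infty$ if $\mu<0$. Let $\Phi$ be continuous with at most quadratic growth
and $\Phi(0)=0$, or let $\Phi(x)$ be $x_+^3$, $x_-^3$, or $|x|^3$. Then
\begin{equation}
\begin{split}
 \E\Phi(\xi)={}&q_-\int\Phi(a)\,F_+(\dd a)+q_+\int\Phi(-b)\,F_-(\dd b)\\
 &+\iint\{\Phi(a)+\Phi(-b)-\Phi(a-b)\}\,F_+(\dd a)F_-(\dd b),
\end{split}
\label{eq:identity}
\end{equation}
where a term with coefficient zero is omitted.
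\end{proposition}

\begin{proof}
By \eqref{eq:last-step}, $h_j\leq\E(\xi_+^j\,U_-[0,\xi_+])$. This is finite for
$j=2$. If $\mu>0$, then $U_-$ is a finite measure and the bound is finite for
$j=3$. The argument for $d_j$ is the same.

For $\Phi$ of at most quadratic growth, \eqref{eq:identity} follows by
integrating \eqref{eq:WH}. If $\Phi$ is also twice continuously differentiable,
then
\begin{equation}
 \Phi(a)+\Phi(-b)-\Phi(a-b)=\int_0^a\!\int_0^b\Phi''(u-w)\dd w\dd u.
 \label{eq:rectangle}
\end{equation}
For a cubic $\Phi$ in the list, define $\Phi_n$ by $\Phi_n''=\min\{\Phi'',n\}$
and $\Phi_n(0)=\Phi_n'(0)=0$. By \eqref{eq:rectangle}, monotone convergence
applies to every term of \eqref{eq:identity}.
\end{proof}

Suppose now that $\mu=0$. The stationary overshoots $O_+$ and $O_-$ are
independent variables with the nonincreasing densities $F_+(u,\infty)/h_1$ and
$F_-(u,\infty)/d_1$ for $u>0$. Their means are
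\[
 \rho_+=\frac{h_2}{2h_1},\qquad \rho_-=\frac{d_2}{2d_1}.
\]
We use this definition for lattice walks as well. Conditioning $F_-$ to be
nonzero gives the strict descending ladder law. Replacing $\xi$ by $-\xi$
therefore exchanges the laws of $O_+$ and $O_-$.

\begin{proposition}[Factorization of the remainder]
\label{prop:factor}
Let $\mu=0$, let $Y$ have law $x^2F(\dd x)/V$, and let $R=BY$ with an
independent $B\sim\operatorname{Beta}(1,2)$. Then $V=2h_1d_1$, and $R$ has the
law of $O_+-O_-$. Furthermore,
\begin{equation}
 \rho_\pm=\frac{\beta_\pm}{3}+\omega,
 \qquad\text{where }\omega=\E\min\{O_+,O_-\}>0.
 \label{eq:omega}
\end{equation}
\end{proposition}

\begin{proof}
The choice $\Phi(x)=x^2$ in \eqref{eq:identity} gives $V=2h_1d_1$. Let $\Phi''$
be any bounded continuous function, with $\Phi(0)=\Phi'(0)=0$. By
\eqref{eq:identity} and \eqref{eq:rectangle},
$\E\Phi(\xi)=\frac V2\E\Phi''(O_+-O_-)$. Taylor's formula gives
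$\Phi(x)=\frac{x^2}{2}\E\Phi''(Bx)$, so also
$\E\Phi(\xi)=\frac V2\E\Phi''(R)$. The two laws therefore agree. Since
$\E B=1/3$, it follows that $\E(O_+-O_-)_\pm=\beta_\pm/3$, which is
\eqref{eq:omega}.
\end{proof}

The common part $\omega$ cancels in the difference $O_+-O_-$. Bounding it
sharply is the purpose of the next section.

\section{Rearrangement inequalities for renewal paths}
\label{sec:rearrangement}

Fix an integer $k\geq1$ and abbreviate $\alpha=2k+1$ and $\gamma=k(k+1)$. For
$a,b\geq0$ define
\begin{equation}
 \Delta_k(a,b)=a^3-(a-b)_+^3+(\alpha+\gamma)\{b^3-(b-a)_+^3\}-2\alpha ab^2.
 \label{eq:Delta}
\end{equation}
Its absolute value is at most a constant times $a^2b+ab^2$, so it is integrable
against $F_+\otimes F_-$. Expanding separately for $b\leq a$ and $b\geq a$ shows
that
\begin{equation}
 \tfrac13\Delta_1(a,b)=a^3+b^3-|a-b|^3-2a^2b.
 \label{eq:Delta1}
\end{equation}
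For $b\leq a$ this equals $b(a-b)(a-2b)$, which is negative when $a/2<b<a$. Thus
positivity of the integral cannot come from a pointwise comparison.

For a finite list $\pi$ of nonnegative numbers with sum $x>0$, put
\[
 Q_k(\pi)=x^3-\alpha x\sum_{c\in\pi}c^2+\gamma\sum_{c\in\pi}c^3.
\]
The inequality $Q_k\geq0$ is known \citep{bollobas1976,choi1987}. We need a
quantitative form, which follows from the usual smoothing argument.

\begin{lemma}[A cubic inequality]
\label{lem:cubic}
For every entry $a$ of $\pi$,
\[
 Q_k(\pi)\geq\frac{k-1}{k}\,a\,\bigl(x-(k+1)a\bigr)_+^2.
\]
\end{lemma}

\begin{proof}
By homogeneity take $x=1$. Then $Q_k(\pi)=\sum_{c\in\pi}\varphi(c)$, where
\[
 \varphi(c)=c(1-kc)(1-(k+1)c).
\]
Minimize $Q_k$ over lists of the given length and sum, with either no entry or
one entry held fixed. Choose a minimizer with the fewest nonzero free entries.
For fixed $c+c'$, the sum $\varphi(c)+\varphi(c')$ is an affine function of
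$cc'$. If two nonzero free entries were unequal, their product would be interior
to its range, and this affine function would be constant. Merging the two
entries would then give a minimizer with fewer nonzero free entries. Hence the
nonzero free entries are all equal. Let $n$ be their number.

With no entry fixed, the minimum is $(1-k/n)(1-(k+1)/n)\geq0$. This proves the
lemma when $a\geq1/(k+1)$. With $a<1/(k+1)$ fixed, the minimum is
\[
 \varphi(a)+(1-a)\Bigl(1-\frac{k(1-a)}{n}\Bigr)
                 \Bigl(1-\frac{(k+1)(1-a)}{n}\Bigr).
\]
The second term is negative only if $k(1-a)<n<(k+1)(1-a)$, which forces $n=k$.
Its value for $n=k$ is $-a(1-a)(1-(k+1)a)/k\leq0$. In all cases, therefore,
\[
 Q_k(\pi)\geq a\bigl(1-(k+1)a\bigr)\Bigl(1-ka-\frac{1-a}{k}\Bigr)
 =\frac{k-1}{k}\,a\bigl(1-(k+1)a\bigr)^2.\qedhere
\]
\end{proof}

Fix $x>0$. To an ordered list $\mathbf b=(b_1,\dots,b_n)$ of nonnegative numbers
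attach the sum
\[
 \Sigma_k(\mathbf b)=\sum_{j=1}^n\Delta_k(x-b_1-\dots-b_{j-1},\,b_j).
\]
We use it for lists with total less than $x$, and for \emph{crossing} lists,
that is, those with $b_1+\dots+b_{n-1}<x\leq b_1+\dots+b_n$. Orderings are
always counted as permutations of the indices.

\begin{lemma}[Rearrangement]
\label{lem:rearrangement}
\leavevmode
\begin{enumerate}
\item If $a=x-(c_1+\dots+c_n)>0$, the average of $\Sigma_1$ over all orderings
of $(c_1,\dots,c_n)$ is at least $3a\sum_jc_j(x-2c_j)$.
\item For every $k\geq1$, the sum of $\Sigma_k$ over all crossing orderings of a
given list is nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(c_j)$ have sum $s=x-a<x$. Put $p_i=\sum_jc_j^i$ and
$e_2=\sum_{j<l}c_jc_l$, and let $\pi$ be the list $(c_j)$ with $a$ appended. In
a uniformly random ordering, the first argument of $\Delta_k$ at the entry $c_j$
has mean $a+c_j+(s-c_j)/2$. The first two terms of \eqref{eq:Delta} telescope,
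so the average of $\Sigma_k$ is
\begin{equation}
 x^3-a^3+\gamma p_3-\alpha(x+a)p_2
 =Q_k(\pi)+\alpha a(as-p_2)+(\alpha-\gamma-1)a^3.
 \label{eq:average}
\end{equation}
For $k=1$ we have $\alpha-\gamma-1=0$. By Newton's identity, $Q_1(\pi)$ is six
times the third elementary symmetric function of $\pi$. Hence
\begin{equation}
 Q_1(\pi)\geq6ae_2=3a(s^2-p_2).
 \label{eq:Q1}
\end{equation}
The average is thus at least $3a(xs-2p_2)$, which proves part 1.

For part 2, take a list $(b_j)$ that has a crossing ordering, and let
$r=\sum_jb_j-x\geq0$. An ordering is crossing exactly when its last entry
exceeds $r$. Put
\[
 I=\{i:b_i>r\},\qquad a_i=b_i-r\quad(i\in I),
\]
and let $\pi_i$ be the list with $b_i$ replaced by $a_i$. Let $T_i$ be the
average of $\Sigma_k$ over the orderings that end with the index $i$. We must
show that $\sum_{i\in I}T_i\geq0$. The last step contributes
\[
 \Delta_k(a_i,a_i+r)=(1+\gamma-\alpha)a_i^3
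  +a_ir\{(3\gamma-\alpha)a_i+(3\gamma+\alpha)r\}.
\]
Adding \eqref{eq:average} for the other entries gives
\begin{equation}
 T_i=Q_k(\pi_i)+\alpha a_i\sum_{j\neq i}b_j(a_i-b_j)
  +a_ir\{(3\gamma-\alpha)a_i+(3\gamma+\alpha)r\}.
 \label{eq:Ti}
\end{equation}

The middle term benefits from summing over $i$. For distinct $i,j\in I$,
\[
 a_ib_j(a_i-b_j)+a_jb_i(a_j-b_i)=r(a_i-a_j)^2-r(a_ib_j+a_jb_i).
\]
For $j\notin I$ we have $b_j\leq r$ and $b_j(a_i-b_j)\geq-b_j^2$. Consequently
\begin{equation}
 \sum_{i\in I}a_i\sum_{j\neq i}b_j(a_i-b_j)
 \geq-\sum_{i\in I}a_i\sum_{j\neq i}b_j\min\{b_j,r\}.
 \label{eq:exchange}
\end{equation}

Suppose that $k\geq2$. The inner sum on the right of \eqref{eq:exchange} is at
most $r(x-a_i)$, so
\[
 \sum_{i\in I}T_i\geq\sum_{i\in I}
 \Bigl[Q_k(\pi_i)-a_ir\{\alpha x-3\gamma a_i-(3\gamma+\alpha)r\}\Bigr].
\]
Maximizing the quadratic in $r$, and using $3\gamma\geq\alpha(k+1)$ and
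$\alpha^2=4\gamma+1$, we find
\[
 r\{\alpha x-3\gamma a_i-(3\gamma+\alpha)r\}
 \leq\frac{(\alpha x-3\gamma a_i)_+^2}{4(3\gamma+\alpha)}
 \leq\frac13\bigl(x-(k+1)a_i\bigr)_+^2.
\]
Since $(k-1)/k\geq1/2$, Lemma~\ref{lem:cubic} makes each bracket nonnegative.

Finally let $k=1$. For a given $i\in I$, arrange the entries $b_j$, $j\neq i$,
as $c_1\geq c_2\geq\cdots$, adding zeros if necessary, and put
\[
 \eta_i=2\sum_{j<l}c_jc_l-\sum_jc_j\min\{c_j,r\}.
\]
Since $c_j^2\leq c_{j-1}c_j$ for $j\geq2$, we have $\eta_i\geq c_1(c_2-r)$.
Combining \eqref{eq:Q1}, \eqref{eq:Ti}, and \eqref{eq:exchange},
\[
 \frac13\sum_{i\in I}T_i\geq\sum_{i\in I}a_i(\eta_i+a_ir+3r^2).
\]
If $|I|\geq3$, then $c_2>r$ and $\eta_i\geq0$. If $|I|=1$, then $c_1\leq r$ and
$\eta_i\geq-r^2$. In both cases every summand is nonnegative. If $I=\{i,j\}$,
then $\eta_i\geq-r(a_j+r)$ and $\eta_j\geq-r(a_i+r)$. The right side is then at
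least $r(a_i-a_j)^2+2r^2(a_i+a_j)\geq0$.
\end{proof}

We now integrate the lemma along the descending renewal process. With positive
drift that process is killed, and the killed paths need a compensating term.

\begin{proposition}[Positivity of the ladder integrals]
\label{prop:positivity}
If $\mu\leq0$, then
\begin{equation}
 \iint\Delta_k\dd F_+\dd F_-\geq0\qquad\text{for every }k\geq1.
 \label{eq:positive-proper}
\end{equation}
If $\mu>0$, then for every real $m$,
\begin{equation}
 \frac13\iint\Delta_1\dd F_+\dd F_-+q_-\int a(a-m)^2F_+(\dd a)\geq0.
 \label{eq:positive-killed}
\end{equation}
\end{proposition}

\begin{proof}
Let $D_1,D_2,\dots$ be independent with law $F_-+q_-\delta_\dagger$, where
$\dagger$ is a cemetery state. For $x>0$ put $A_j=x-D_1-\dots-D_{j-1}$. Let $N$
be the first $j$ for which $D_j=\dagger$ or $D_j\geq A_j$. Then
$\E N=U_-[0,x)<\infty$. The variable $D_j$ is independent of $A_j$ and of the
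event $\{N\geq j\}$, so \eqref{eq:last-step} yields
\begin{align*}
 \iint\Delta_k\dd F_+\dd F_-
 &=\int_{(0,\infty)}F(\dd x)\,
   \E\sum_{j\leq N,\;D_j\neq\dagger}\Delta_k(A_j,D_j),\\
 q_-\int a(a-m)^2F_+(\dd a)
 &=\int_{(0,\infty)}F(\dd x)\,\E\bigl[A_N(A_N-m)^2;\,D_N=\dagger\bigr].
\end{align*}
All these integrals converge absolutely. It suffices to work at a fixed $x$.

The event $\{N=n,\ D_N\neq\dagger\}$ contributes to the first expectation the
integral of $\Sigma_k$ over crossing lists against $F_-^{\otimes n}$. This
measure is invariant under permutations, so the contribution is nonnegative by
part 2 of Lemma~\ref{lem:rearrangement}. When $q_-=0$, this proves
\eqref{eq:positive-proper}.

Let $q_->0$. By part 1 of the lemma, the total contribution of the killed paths
to \eqref{eq:positive-killed} is at least $q_-J$, where
\[
 J=\sum_{n\geq0}\int_{\{a>0\}}a\Bigl\{(a-m)^2+\sum_{j=1}^nc_j(x-2c_j)\Bigr\}
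   F_-^{\otimes n}(\dd c),\qquad a=x-\sum_{j=1}^nc_j.
\]
Call an entry long if it exceeds $x/2$. A list with $a>0$ has at most one long
entry, and only a long entry makes $c_j(x-2c_j)$ negative. Let $G_0$ and $G_1$
be the restrictions of $F_-$ to $[0,x/2]$ and $(x/2,\infty)$, and put
$U_0=\sum_{n\geq0}G_0^{*n}$. Discard the nonnegative terms $c_j(x-2c_j)$. If
there is a long entry $b$, let $y$ and $y'$ be the totals before and after it.
With $\Lambda=U_0\otimes G_1\otimes U_0$ and $a=x-y-b-y'$, we obtain
\[
 J\geq\int_{[0,x)}(x-y)(x-y-m)^2U_0(\dd y)
 +\int_{\{a>0\}}a\{(a-m)^2-b(2b-x)\}\dd\Lambda.
\]
Because $|G_1|\,|U_0|=|G_1|/(1-|G_0|)\leq1$, the first integral is at least the
$\Lambda$-integral of the same function over $\{a>0\}$. Put $w=b+y'$, so that
$x-y=a+w$. Then
\[
 J\geq\int_{\{a>0\}}\bigl\{(a+w)(a+w-m)^2+a(a-m)^2-ab(2b-x)\bigr\}\dd\Lambda.
\]
Minimization over $m$ gives
\[
 (a+w)(a+w-m)^2+a(a-m)^2\geq\frac{a(a+w)w^2}{2a+w}\geq aw(w-a).
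\]
Here $w\geq b$ and $a\leq x-b$, so $w-a\geq2b-x>0$ and $w(w-a)\geq b(2b-x)$.
Thus $J\geq0$.
\end{proof}

\section{The sharp overshoot inequality}
\label{sec:main}

By a simple random walk we mean one with steps in $\{-1,1\}$.

\begin{theorem}[Overshoot bound for arbitrary drift]
\label{thm:main}
For every random walk with $0<\E|\xi|^3<\infty$ and every $\ell\geq0$,
\begin{equation}
 \E\chi_\ell\leq\beta=\frac{\E|\xi|^3}{\E\xi^2}.
 \label{eq:main}
\end{equation}
If $\mu\geq0$, the ascending ladder height satisfies the stronger inequality
\begin{equation}
 \frac{h_2}{h_1}\leq\beta.
 \label{eq:ladder-main}
\end{equation}
A simple random walk with $\mu\geq0$ gives equality in \eqref{eq:ladder-main},
and in \eqref{eq:main} at every integer level.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:identity} and \eqref{eq:Delta1} give
\begin{equation}
\begin{split}
 V&=q_-h_2+q_+d_2+2h_1d_1,\\
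 \E|\xi|^3&=q_-h_3+q_+d_3+2h_2d_1+\frac13\iint\Delta_1\dd F_+\dd F_-.
\end{split}
\label{eq:two-moments}
\end{equation}

Suppose that $\mu\geq0$, so that $q_+=0$, and set $m=h_2/h_1$. Since
$h_3-mh_2=\int a(a-m)^2F_+(\dd a)$, we have
\[
 \E|\xi|^3-mV=q_-\int a(a-m)^2F_+(\dd a)+\frac13\iint\Delta_1\dd F_+\dd F_-,
\]
with the first term omitted if $\mu=0$. The right side is nonnegative by
Proposition~\ref{prop:positivity}, which proves \eqref{eq:ladder-main}. The walk
has the same overshoot as its ascending ladder process, a renewal process with
step law $F_+$. Applying \eqref{eq:lorden} to that process gives
$\E\chi_\ell\leq h_2/h_1\leq\beta$.

Now suppose that $\mu<0$, so that $q_-=0$ and $d_1>0$. The inequality
$b(b-\beta/2)^2\geq0$ gives $d_3-\beta d_2\geq-\beta^2d_1/4$. By
\eqref{eq:two-moments} and \eqref{eq:positive-proper},
\[
 0=\E|\xi|^3-\beta V\geq d_1\{2(h_2-\beta h_1)-q_+\beta^2/4\},
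\]
and hence $h_2-\beta h_1\leq q_+\beta^2/8$. The probability measure
$G=F_++q_+\delta_{\beta/2}$ therefore satisfies
\[
 \int(a^2-\beta a)\,G(\dd a)=h_2-\beta h_1-q_+\beta^2/4\leq0.
\]
Build a renewal process with step law $G$ from the killed ascending ladder
process, by replacing each killing with a step $\beta/2$ and continuing
independently. Its overshoot equals $\chi_\ell$ if the level is passed before
the first killing. Otherwise $\chi_\ell=0$. Its mean overshoot is at most
$\beta$ by \eqref{eq:lorden}, and \eqref{eq:main} follows.

For a simple random walk with $\mu\geq0$ we have $\beta=1$ and $F_+=\delta_1$,
and $\chi_\ell=1$ at integer levels.
\end{proof}

\begin{remark}
For $\mu>0$ neither \eqref{eq:lorden} nor \eqref{eq:main} contains the other.
Lorden's bound is at least as good for nonnegative steps. For the simple random
walk with drift $\mu$ it equals $(1+\mu)/(2\mu)$, while \eqref{eq:main} gives
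the exact value one.
\end{remark}

\section{The exact directional range}
\label{sec:directional}

We first record the shape of the function $\Omega$ in \eqref{eq:Omega}. For
$s\geq t>0$ and $z=\sqrt{s/t}$,
\[
 \frac{s+k(k+1)t}{2k+1}=\sqrt{st}+\frac{t(z-k)(z-k-1)}{2k+1}.
\]
The minimum in \eqref{eq:Omega} is therefore attained when $k\leq z\leq k+1$,
and
\begin{equation}
 \Omega(s,t)\leq\frac{\min\{s,t\}}{6}+\frac{\sqrt{st}}{2},
 \label{eq:Omega-upper}
\end{equation}
with equality exactly when $z$ is an integer. In particular, $\Omega$ extends
continuously to $[0,\infty)^2$ with the value zero on the axes.

\begin{theorem}[Range of the mean stationary overshoot]
\label{thm:range}
Fix $s,t>0$. As $\xi$ runs over the centered laws with
$(\beta_+,\beta_-)=(s,t)$, the set of pairs $(\rho_+,\rho_-)$ is exactly
\[
 \Bigl\{\Bigl(\frac s3+\omega,\ \frac t3+\omega\Bigr):
        0<\omega\leq\Omega(s,t)\Bigr\}.
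\]
If $k^2\leq s/t\leq(k+1)^2$ for an integer $k\geq1$, the upper endpoint is
attained by a positive multiple of a walk with steps in $\{-1,k,k+1\}$. For
$s<t$ it is attained by the reflection of such a walk.
\end{theorem}

\begin{proof}
By \eqref{eq:omega}, the pair has the stated form with $\omega>0$. By reflection
we may assume that $s\geq t$. Apply \eqref{eq:identity} to $x_+^3$ and $x_-^3$,
and note that $h_1d_2=V\rho_-$. For each $k\geq1$, inequality
\eqref{eq:positive-proper} becomes
\begin{equation}
 0\leq\frac1V\iint\Delta_k\dd F_+\dd F_-
 =\beta_++(\alpha+\gamma)\beta_--2\alpha\rho_-.
 \label{eq:edge}
\end{equation}
Substituting $\rho_-=t/3+\omega$ and minimizing over $k$ gives
$\omega\leq\Omega(s,t)$.

Next consider a centered step with values in $\{-1,k,k+1\}$. Its descending
ladder law lives on $\{0,1\}$, so $\rho_-=1/2$. Also
$\E\xi_-^3=\E\xi_-^2=\E\xi_-=\E\xi_+$. Multiplied by $V$, the right side of
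\eqref{eq:edge} equals
\[
 \E\xi_+^3-\alpha\E\xi_+^2+\gamma\E\xi_+
 =\E\{\xi_+(\xi_+-k)(\xi_+-k-1)\}=0.
\]
The ratio $\beta_+/\beta_-=\E\xi_+^3/\E\xi_+$ covers $[k^2,(k+1)^2]$ as the
weights vary. After scaling, we obtain a centered step $\zeta$ with parameters
$(s,t)$ and with $\omega=\Omega(s,t)$. Let $M$ be a bound for $|\zeta|$.

We now make $\omega$ small without changing $(s,t)$. For $0<\varepsilon<1$
define $K>1$ by $\varepsilon K+(1-\varepsilon)\varepsilon=1$. Let $Z$ be
independent of $\zeta$ with values in $\{\varepsilon,K\}$, and choose its law so
that $\E[Z^2;Z=K]=\varepsilon\E Z^2$. Then $\E Z^3=\E Z^2$, so the centered step
$Z\zeta$ again has parameters $(s,t)$. Its canonical variable satisfies
$\Pp(|Y|>\varepsilon M)\leq\varepsilon$. By Proposition~\ref{prop:factor},
\[
 \Pp(|O_+-O_-|\leq\varepsilon M)\geq1-\varepsilon.
\]
By independence, some interval of length $2\varepsilon M$ contains $O_+$ with
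probability at least $1-\varepsilon$. The density of $O_+$ is nonincreasing, so
$\Pp(O_+>2\varepsilon M)\leq\varepsilon$. Using \eqref{eq:ladder-main} for the
reflected walk,
\[
 \omega\leq2\varepsilon M+\varepsilon\rho_-
 \leq\varepsilon\{2M+(s+t)/2\}.
\]

It remains to fill the interval. Every mixture of the laws of $\zeta$ and
$Z\zeta$ is centered, is supported in $[-KM,KM]$, and has parameters $(s,t)$.
The quantities $\Pp(\tau_0>n)$ and $\E[S_{\tau_0}^j;\tau_0\leq n]$ are
polynomials in the mixing weight. The first decreases to zero as $n\to\infty$,
and does so uniformly by Dini's theorem. Hence $h_1$, $h_2$, and $\rho_+$ are
continuous in the weight. The intermediate value theorem, with $\varepsilon$
arbitrarily small, gives every $\omega$ in $(0,\Omega(s,t)]$.
\end{proof}

The extremal walks for $\beta_+\leq\beta_-$ have a single upward step size.
Lorden's inequality loses nothing on them, so the finite-level problem is also
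solved in this region.

\begin{corollary}[Directional bound at all levels]
\label{cor:directional}
Every centered walk with $0<\E|\xi|^3<\infty$ satisfies
\begin{equation}
 \sup_{\ell\geq0}\E\chi_\ell
 \leq\frac23\beta_++2\Omega(\beta_+,\beta_-)
 \leq\beta_++\sqrt{\beta_+\beta_-}.
 \label{eq:directional}
\end{equation}
For prescribed $0<\beta_+\leq\beta_-$, the first bound is attained. That is, the
maximum of $\E\chi_\ell$ over all such centered walks and all levels is
\[
 \beta_++\min_{k\geq1}\frac{\beta_-+k(k+1)\beta_+}{2k+1}.
\]
This equals $\beta_++\sqrt{\beta_+\beta_-}$ when $\beta_-/\beta_+$ is a perfect
square.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:lorden} for the ladder process gives
$\E\chi_\ell\leq2\rho_+$. Now use Theorem~\ref{thm:range} and
\eqref{eq:Omega-upper}. For $\beta_+\leq\beta_-$, the extremal walk has steps in
$\{h,-kh,-(k+1)h\}$ for some $h>0$, and $\chi_0=h=2\rho_+$.
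\end{proof}

Table~\ref{tab:values} places several familiar laws within the range of
Theorem~\ref{thm:range}. No argument depends on these rounded values.

\begin{table}[ht]
\centering
\caption{The mean stationary overshoot and the endpoints of its range.}
\label{tab:values}
\begin{tabular}{@{}lccc@{}}
\toprule
centered step law & $\beta_+/3$ & $\rho_+$ & $\beta_+/3+\Omega$\\
\midrule
standard normal & $0.266$ & $0.583$ & $0.798$\\
density $e^{-|x|}/2$ & $0.500$ & $1.000$ & $1.500$\\
standard exponential minus one & $0.736$ & $1.000$ & $1.106$\\
values $\{-2,3\}$ & $0.600$ & $1.253$ & $1.300$\\
values $\{-1,2\}$ & $0.444$ & $0.833$ & $0.833$\\
\bottomrule
\end{tabular}
\end{table}

\section{L\'evy processes}
\label{sec:levy}

Let $(X_t)$ be a L\'evy process started at zero, with Gaussian variance
$\sigma^2$ and L\'evy measure $\nu$. Assume that $\int|x|^3\nu(\dd x)<\infty$
and that $V=\sigma^2+\int x^2\nu(\dd x)>0$. Let $Y$ have law
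$\{\sigma^2\delta_0+x^2\nu(\dd x)\}/V$, and put $\beta_\pm=\E Y_\pm$. For
$\ell\geq0$ let $T_\ell=\inf\{t\geq0:X_t>\ell\}$.

\begin{theorem}[Canonical bound for the overshoot]
\label{thm:levy}
Under these assumptions, for any drift and every $\ell\geq0$,
\[
 \E[X_{T_\ell}-\ell;\,T_\ell<\infty]\leq\E|Y|.
\]
If $\E X_1=0$, the left side is also at most
$\frac23\beta_++2\Omega(\beta_+,\beta_-)$, and hence at most
$\beta_++\sqrt{\beta_+\beta_-}$.
\end{theorem}

\begin{proof}
Let $f(x)$ be $x^2$, $x_+^3$, or $x_-^3$. By Taylor's formula, the generator
acts on $f$ by
\[
 \mathcal Af(x)=(\E X_1)f'(x)+\frac V2\E f''(x+BY).
\]
This function is continuous and has at most quadratic growth. The variable
$\sup_{t\leq1}|X_t|^3$ is integrable \citep[Theorems~25.3 and~25.18]{sato1999}.
Dynkin's formula and dominated convergence therefore give
$\E f(X_t)/t\to\mathcal Af(0)$ as $t\downarrow0$. The three limits are $V$,
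$V\beta_+$, and $V\beta_-$. Thus the ratios \eqref{eq:betas} of the random walk
$(X_{j2^{-n}})_{j\geq0}$ converge to $\beta_\pm$ as $n\to\infty$.

Let $T^{(n)}$ be the first multiple of $2^{-n}$ at which $X$ exceeds $\ell$. On
$\{T_\ell<\infty\}$, right continuity gives $T^{(n)}\downarrow T_\ell$ and
$X_{T^{(n)}}\to X_{T_\ell}$. Apply Theorem~\ref{thm:main} and
Corollary~\ref{cor:directional} to these walks, and use Fatou's lemma and the
continuity of $\Omega$.
\end{proof}

The first bound is attained at $\ell=0$ by every Skellam process
$N_+(t)-N_-(t)$ whose upward rate is at least its downward rate. The directional
bound vanishes exactly when there are no positive jumps, as does the right
sub-gamma scale of \citet{chenwang2026}.

\section{Occupation times, queues, and ruin}
\label{sec:consequences}

We return to random walks. Applying \eqref{eq:ladder-main} in both directions
controls the time that a centered walk spends near the boundary, and with it the
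whole distribution of the overshoot.

\begin{theorem}[Occupation and tail bounds]
\label{thm:green}
Let $\mu=0$ and $0<\E|\xi|^3<\infty$. For all $\ell,z,r\geq0$,
\begin{align}
 \E\,\#\{0\leq n<\tau_\ell:S_n\geq\ell-z\}
 &\leq\frac{(z+\beta)(z+2\beta)}{V},
 \label{eq:green}\\
 \Pp(\chi_\ell>r)
 &\leq\frac1V\E\bigl[(\xi-r+\beta)(\xi-r+2\beta);\,\xi>r\bigr].
 \label{eq:tail}
\end{align}
The symmetric simple random walk gives equality in \eqref{eq:green} for all
integers $0\leq z\leq\ell$.
\end{theorem}

\begin{proof}
Write $\Gamma(z)$ for the left side of \eqref{eq:green}. By
\eqref{eq:ladder-main} and reflection, $h_2/h_1\leq\beta$ and
$d_2/d_1\leq\beta$. Wald's identity and \eqref{eq:lorden} then give
\[
 h_1U_+[0,z]\leq z+\beta,\qquad u:=d_1U_-[0,z]\leq z+\beta.
\]
Split the path at its ascending ladder epochs and use \eqref{eq:duality}:
\[
 \Gamma(z)=\int_{[0,z]}U_+[\ell-z+y,\ell]\,U_-(\dd y)
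 \leq\frac1{h_1}\int_{[0,z]}(z-y+\beta)\,U_-(\dd y).
\]
Let $L$ be the first point beyond $z$ of a renewal process with step law $F_-$.
Then $\E L=u$. Summing the increments of the squared position,
\[
 u^2\leq\E L^2=\int_{[0,z]}(2yd_1+d_2)\,U_-(\dd y)
 \leq2d_1\int_{[0,z]}y\,U_-(\dd y)+\beta u.
\]
Since $V=2h_1d_1$, the last two displays give $V\Gamma(z)\leq u(2z+3\beta-u)$.
The right side increases in $u$ on $[0,z+\beta]$, and \eqref{eq:green} follows.
Conditioning on the crossing step gives
$\Pp(\chi_\ell>r)\leq\E[\Gamma(\xi-r);\xi>r]$, which proves \eqref{eq:tail}.

The symmetric simple walk visits $\ell-j$ on average $2(j+1)$ times before
$\tau_\ell$, for integers $0\leq j\leq\ell$. The sum over $j\leq z$ is
$(z+1)(z+2)$.
\end{proof}

Theorem~\ref{thm:main} also supplies sharp error terms for three classical
approximations.

\begin{corollary}[Boundary-crossing approximations]
\label{cor:applications}
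Assume that $0<\E|\xi|^3<\infty$.
\begin{enumerate}
\item If $\mu>0$ and $W=-\inf_{n\geq0}S_n$, then
\[
 \frac{V}{2\mu}-\frac\beta2\leq\E W\leq\frac{V}{2\mu}-\frac\mu2.
\]
Every simple random walk with $\mu>0$ attains the lower bound.
\item If $\mu=0$, and $P$ is the probability of leaving $[-\ell',\ell]$ upward,
where $\ell,\ell'\geq0$ and $\ell+\ell'>0$, then
\[
 \Bigl|P-\frac{\ell'}{\ell+\ell'}\Bigr|\leq\frac{\beta}{\ell+\ell'}.
\]
The factor $\beta$ cannot be replaced by a smaller multiple of $\beta$.
\item Suppose that $\E e^{\theta\xi}=1$ for some $\theta>0$, and that
$\beta_\theta=\E(|\xi|^3e^{\theta\xi})/\E(\xi^2e^{\theta\xi})$ has a finite
numerator. Then, for every $\ell\geq0$,
\[
 e^{-\theta(\ell+\beta_\theta)}\leq\Pp(\tau_\ell<\infty)\leq e^{-\theta\ell}.
\]
Simple random walks with $-1<\mu<0$ attain the lower bound at integer levels.
\end{enumerate}
\end{corollary}

\begin{proof}
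In part 1, $W$ is the sum of the descending ladder heights, so $\E W=d_1/q_-$.
Identity \eqref{eq:identity} gives $\mu=q_-h_1$ and $V=q_-h_2+2h_1d_1$. Hence
\[
 \E W=\frac{V}{2\mu}-\frac{h_2}{2h_1},
\]
which is the formula of \citet{marshall1968}. Now use
$\mu\leq h_1\leq h_2/h_1\leq\beta$.

In part 2, Wald's identity at the exit time gives
$0=\ell P-\ell'(1-P)+e_+-e_-$, where $e_\pm$ is the expected excess on the event
of an upward or downward exit. Both lie in $[0,\beta]$ by \eqref{eq:main}. For
the symmetric simple walk with $\ell'=0$ and integer $\ell$, we have
$P=1/(\ell+2)$. Letting $\ell\to\infty$ proves sharpness.

In part 3, the step law $e^{\theta x}F(\dd x)$ has positive mean. If $\E_\theta$
denotes expectation for the corresponding walk, a change of measure gives
$\Pp(\tau_\ell<\infty)=e^{-\theta\ell}\E_\theta e^{-\theta\chi_\ell}$. Apply
Jensen's inequality and \eqref{eq:main}. The equality statements in parts 1
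and 3 hold because the ladder heights of a simple walk equal one.
\end{proof}

When $\xi$ is an interarrival time minus a service time, $W$ has the stationary
waiting-time law of the GI/GI/1 queue. The upper bound in part 1 is that of
\citet{kingman1962}, and the lower bound shows that its error is at most
$(\beta-\mu)/2$ at every stable load. The upper bound in part 3 is Lundberg's
inequality.

\section{Discussion}
\label{sec:discussion}

The canonical variable that determines the optimal sub-gamma scales also
controls first passage. Under a third-moment assumption, its absolute mean
bounds the mean overshoot at every level and every drift. For a centered walk,
the means of its positive and negative parts determine exactly which values the
mean stationary overshoots can take. The quantity $\E R$, which gives the local
lower bounds for the two scales in \citet{chenwang2026}, is then the difference
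$\rho_+-\rho_-$.

The restriction of \eqref{eq:main} to the mean is not an artifact of the proof:
the analogous bound $\E\chi_\ell^p\leq\E|Y|^p$ fails for large $p$. To see this,
take a centered step with values in $\{-1,1,c\}$, where $1<c<\sqrt2$ and
$\Pp(\xi=c)=\varepsilon$. By \eqref{eq:last-step},
$\Pp(\chi_0=c)=\varepsilon U_-\{0\}$, while $\Pp(|Y|=c)=\varepsilon c^2/V$. As
$\varepsilon\downarrow0$, we have $V\to1$, and $\liminf U_-\{0\}\geq2$ by
Fatou's lemma. For small $\varepsilon$, the overshoot thus has more mass than
$|Y|$ at their common upper endpoint.

Some questions remain open. We have not found the optimal constants for higher
moments of the overshoot. For $\beta_+>\beta_-$, Theorem~\ref{thm:range} is
exact for the stationary overshoot, but we do not claim that
\eqref{eq:directional} is attained at a finite level. The directional results
are proved only for zero drift.

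\end{document}
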